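# High-Dimensional Separability Learned from Data: The Exact Capacity of One-Shot Correctors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error of an Artificial Intelligence (AI) system can be repaired in one shot by a half-space that contains the erroneous input and almost nothing else. For every log-concave distribution in $\mathbb R^n$ such half-spaces exist with false alarm probability $e^{-cn}$, but they depend on the distribution. Fisher's discriminant needs only whitening, but guarantees only $e^{-c\sqrt n}$. We determine what is achievable when the distribution is unknown and $M$ examples are available. For $n^5\le M\le\exp(n/\log^{13}n)$, the minimax false alarm probability is
$$\exp\Big(-(4+o(1))\sqrt{n\log(M/n)}\Big),$$
and the number of fresh points that can be separated from one another is $\exp\big((\sqrt8+o(1))\sqrt{n\log(M/n)}\big)$. For all $M\ge n^2$, a linear programme attains the optimal exponent up to a constant factor. The proof rests on a new structure theorem: the Laplace transform of every whitened log-concave distribution is approximately Gaussian, on the logarithmic scale, throughout a large convex body. This body does for arbitrary log-concave data what the cube does for independent attributes.

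**Keywords:** stochastic separation; one-shot learning; correctors; log-concave distributions; minimax risk

## 1. Introduction

### 1.1. AI Errors and False Alarms

A deployed AI system can seldom be retrained each time it makes a mistake. Gorban, Grechuk, Mirkes, Stasenko and Tyukin [1] advocate attaching a *corrector* to it. When an error occurs at a point $x$, the corrector chooses a half-space containing $x$ and overrides the system there. Any other input that falls into this half-space is a false alarm.

Stochastic separation theorems say that false alarms are rare in high dimension. Log-concave distributions are their standard model, both for whole datasets [2,3] and for individual clusters [1]. Two results mark the extremes:

- After whitening, Fisher's discriminant has false alarm probability at most $e^{-c\sqrt n}$, and this order is sharp for it [2,3].
- If the distribution is known, a better half-space achieves $e^{-cn}$ [4,5].

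### 1.2. Learning to Separate

A high-dimensional distribution is almost never known, and [1, Section 3.5] warns that this can deprive such theorems of their value. What is available is a training set. How much of the gap between $\sqrt n$ and $n$ can it close?

We show that $M$ examples give the exponent $4\sqrt{n\log(M/n)}$ and no more. Thus a corrector can control events far rarer than $1/M$, and polynomially many examples already improve on Fisher's exponent by an unbounded factor. Exponential capacity, however, needs exponentially many examples.

### 1.3. Bibliographic Comments

- *One-shot separability.* The closest work is by Grechuk, Gorban, Mirkes and Tyukin [4]. They prove exponential one-shot separability for log-concave distributions, and give a distribution-agnostic formula for products of whitened log-concave laws. They also show that learning needs exponentially many examples in the distribution-free setting. We solve the learning problem inside the log-concave class. Our hard instances are rotated products, so no formula extends theirs to unknown axes.
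- *Half-space depth.* The bound $e^{-cn}$ combines the depth estimate of Brazitikos, Giannopoulos and Pafis [5] with the slicing theorem [6]. Our use of centroid bodies in Theorem 3 follows [5].
- *Gaussian marginals.* Most marginals of a whitened log-concave distribution are nearly Gaussian [7], also in a range of moderate deviations [8]. E. Milman's mean-width bound [9] controls high moments in most directions. Theorem 2 instead gives the Gaussian constant at *every* point of a convex set. Our corrector needs this convexity.
- *Methods.* Stochastic localisation is due to Eldan [10]. Measuring a function by the size of its set of gradients is an idea from nonlinear large deviations [11]. Hiding one non-Gaussian direction is a familiar device for lower bounds [12]. The pair of outliers in our lower bound resembles [3, Example 4].

### 1.4. The Structure of the Paper

Section 2 defines learned correctors and states the main theorem. Section 3 proves the structure theorem. Section 4 constructs the optimal corrector, proves the matching lower bound, and gives the linear programme. Sections 5 and 6 review the results and their limits. Appendix A states the known inequalities (F1)–(F5) that we use, and Appendix B proves an auxiliary estimate.

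## 2. Learned Correctors

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb B$ is the unit ball, and $G$ is a standard Gaussian vector. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$. Relative entropy is $D(\cdot\|\cdot)$. The letters $c,C$ denote positive absolute constants, and asymptotic statements refer to $n\to\infty$.

A distribution is *log-concave* if it has a log-concave density. It is *whitened* if it has mean zero and identity covariance. We write $P^\circ$ for the polar of $P$, and
$$\Lambda_\mu(\theta)=\log\int e^{\langle\theta,x\rangle}d\mu(x),\qquad \omega(F)=\mathbb E\sup_{z\in F}|\langle G,z\rangle| .$$

**Definition 1.** A *corrector with $M$ examples* is a measurable, possibly randomised rule that assigns to a training set $X_1,\dots,X_M$ and a point $x$ a closed half-space $\mathcal H(x)\ni x$. Its *risk* under $\mu$ is $\mathbf P(Y\in\mathcal H(X))$, where $X_1,\dots,X_M,X,Y$ are independent with law $\mu$. The *minimax risk* $R(n,M)$ is the infimum, over correctors, of the supremum of the risk over all log-concave $\mu$ on $\mathbb R^n$.

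When $\mu$ is known, the smallest possible risk is the expected half-space depth, which defines one-shot separability in [4].

**Definition 2.** A corrector *separates* points $Y_1,\dots,Y_N$ if $Y_j\notin\mathcal H(Y_i)$ for all $i\ne j$. The points are *fresh* if they are drawn from $\mu$ independently of each other and of the training set.

**Theorem 1.** *Let $n^5\le M\le\exp(n/\log^{13}n)$ and $L=\log(M/n)$. Then*
$$R(n,M)=\exp\big(-(4+o(1))\sqrt{nL}\big).$$
*Moreover, for every fixed $\eta>0$:*

1. *There is a corrector that separates $N\le\exp((\sqrt8-\eta)\sqrt{nL})$ fresh points with probability $1-o(1)$, uniformly over all log-concave $\mu$.*
2. *For every corrector there is a whitened log-concave $\mu$ under which it separates $N\ge\exp((\sqrt8+\eta)\sqrt{nL})$ fresh points with probability $o(1)$.*

*Both lower bounds use only rotations of a single product distribution.*

**Table 1.** The best exponent $\log(1/\text{risk})$ that can be guaranteed for log-concave data.

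| What is available | Exponent | Source |
|---|---|---|
| Mean and covariance only | $\Theta(\sqrt n)$ | [2] and Remark 1 |
| $M\ge n^2$ examples | $\Theta(\min\{n,\sqrt{n\log M}\})$ | Corollary 1 |
| $n^5\le M\le e^{n/\log^{13}n}$ examples | $(4+o(1))\sqrt{n\log(M/n)}$ | Theorem 1 |
| The whole distribution | $\Theta(n)$ | [4,5] |

## 3. Gaussian Directions of Log-Concave Distributions

### 3.1. The Structure Theorem

**Theorem 2.** *Let $n\ge2$, $0<\varepsilon<1/2$, and let $\mu$ be a whitened log-concave distribution on $\mathbb R^n$. There is a symmetric convex body $P$ such that*
$$\omega(P^\circ)\le C\varepsilon^{-7}\log^3n\qquad\text{and}\qquad\big|\Lambda_\mu(\theta)-\tfrac12|\theta|^2\big|\le\varepsilon|\theta|^2\quad\text{for all }\theta\in P.$$

For independent attributes one can take $P=[-c\varepsilon,c\varepsilon]^n$, with $\omega(P^\circ)$ of order $\varepsilon^{-1}\sqrt{\log n}$. Exponentially distributed attributes show that some power of $\log n$ is necessary.

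The proof has three stages. We first smooth $\mu$ by Gaussian noise. Next we show that, around a typical point, the gradient of the smoothed potential is approximately linear up to a term of small Gaussian width. Finally, a transport inequality turns this local statement into one about $\Lambda_\mu$.

It suffices to obtain the error $C\varepsilon|\theta|^2$ for small $\varepsilon$. Since log-concave tails are exponential,
$$\Lambda_\mu(\theta)=\tfrac12|\theta|^2+O(|\theta|^3)\qquad(|\theta|\le c).\tag{1}$$
So we may assume that $n$ is large and $\varepsilon\ge1/n$, because otherwise $P=c\varepsilon\mathbb B$ works.

### 3.2. The Smoothed Potential

The first lemma is a standard consequence of stochastic localisation.

**Lemma 1.** *Let $Y$ be log-concave with $\|\operatorname{Cov}Y\|\le1$. Let $0<\beta\le1/2$ and $\tau=c\beta^2/\log n$. With probability at least $1-n^{-10}$,*
$$\|\operatorname{Cov}(Y\mid\sqrt\tau\,Y+G)-\operatorname{Cov}Y\|\le\beta .$$

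*Proof.* Stop the process $A_u$ of (F2) when $\|A_u\|$ reaches $2$. For a unit vector $h$, the symmetry of the third-moment tensor and (F1) give
$$\sum_i|T_ih|^2=\Big\|\sum_ih_iT_i\Big\|_{\rm HS}^2\le C\|A_u\|^3\le C.$$
Hence the martingale part has norm at most $\beta/2$ on $[0,\tau]$, except with probability $2ne^{-\beta^2/(C\tau)}\le n^{-10}$. The drift has norm at most $4\tau\le\beta/2$. On this event the process is not stopped before time $\tau$. ∎

Put $t=c\varepsilon^2/\log n$ and $\delta=\varepsilon t$. Let $X\sim\mu$, and let $e^{-V}$ be the density of $W=\sqrt t\,X+G$. Let $\pi_w$ be the law of $\sqrt t\,X$ given $W=w$. It is the law of $\sqrt t\,X$ reweighted by $e^{\langle w,y\rangle-|y|^2/2}$, so its Poincaré constant is at most $1$. Differentiation gives
$$H(w):=\nabla^2V(w)=I-\operatorname{Cov}\pi_w,\qquad0\preceq H(w)\preceq I.$$
Call $w$ *regular* if $\|H(w)-(1-t)I\|\le\delta$. By Lemma 1, $W$ is regular with probability at least $1-n^{-10}$.

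**Lemma 2.** *For all $w$ and $h$, $\ \|\partial_hH(w)\|_{\rm HS}\le2\langle H(w)h,h\rangle^{1/2}\le2|h|$.*

*Proof.* By the Poincaré inequality for $\pi_w$, the form $\mathcal E(f,q)=\mathbb E\langle\nabla f,\nabla q\rangle-\operatorname{Cov}(f,q)$ is positive semidefinite. Take $f(y)=\langle h,y\rangle$ and $q(y)=\langle A(y-\bar y),y-\bar y\rangle$, where $A$ is symmetric and $\bar y$ is the mean of $\pi_w$. Since $\mathbb E\nabla q=0$,
$$\mathcal E(f,q)=-\operatorname{Cov}(f,q)=\operatorname{tr}(A\,\partial_hH).$$
Also $\mathcal E(f,f)=\langle Hh,h\rangle$ and $\mathcal E(q,q)\le4\|A\|_{\rm HS}^2$. Apply the Cauchy–Schwarz inequality to $\mathcal E$. ∎

**Lemma 3.** *Let $\rho\ge1$ and $0<\beta\le1$. Suppose that $w_1,\dots,w_J$ lie within distance $\rho$ of a point $w_0$, and that $\|H(w_i)-H(w_j)\|>\beta$ for $1\le i<j\le J$. Then $\log J\le C\rho^2\beta^{-2}\log n$.*

*Proof.* Let $\tau$ correspond to $\beta/2$ in Lemma 1. Let $\nu_w$ be the law of $Z=w+\tau Y+\sqrt\tau\,G$, where $Y\sim\pi_w$. Given $Z=z$, the law of $Y$ is that of $\sqrt t\,X$ reweighted by $e^{\langle z,y\rangle-(1+\tau)|y|^2/2}$. Its covariance $\Gamma(z)$ therefore does not depend on $w$.

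The sets $E_j=\{z:\|I-\Gamma(z)-H(w_j)\|\le\beta/2\}$ are disjoint, and $\nu_{w_j}(E_j)\ge1/2$ by Lemma 1. The bound $\operatorname{Cov}\pi_w\preceq I$ gives $D(\pi_{w_j}\|\pi_{w_0})\le\rho^2/2$. By the chain rule,
$$D(\nu_{w_j}\|\nu_{w_0})\le\frac{\rho^2}2+\frac{\rho^2}{2\tau}\le\frac{\rho^2}\tau .$$
Hence $\nu_{w_0}(E_j)\ge\frac14e^{-2\rho^2/\tau}$. Sum over $j$. ∎

### 3.3. The Nonlinear Part of the Gradient

Define
$$\varphi_w(h)=V(w+h)-V(w)-\langle\nabla V(w),h\rangle,\qquad g_w(h)=(1-t)h-\nabla\varphi_w(h),$$
and let $K_{w,p}=\{\varphi_w\le p\}$. This set is convex. The map $g_w$ is $1$-Lipschitz and vanishes at $0$.

**Lemma 4.** *For regular $w$ and $1\le p\le n^2$, there is a set $F_{w,p}\subset Cp\,\mathbb B$ such that*
$$g_w(K_{w,p})\subset F_{w,p}+C\delta\sqrt p\,\mathbb B,\qquad\omega(F_{w,p})\le C\delta^{-1}p\sqrt{\log n}.$$

*Proof.* We omit the index $w$.

*Step 1: two bounds on $K_p$.* We have $H(w)\succeq\frac34I$, so Lemma 2 gives $H\succeq\frac12I$ within distance $1/8$ of $w$. By convexity, $\varphi(h)\ge|h|/32$ for $|h|\ge1/8$. Thus $K_p\subset32p\,\mathbb B$.

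For $h\in K_p$ put $a(u)=\langle H(w+uh)h,h\rangle$. Then $\int_0^1(1-u)a(u)\,du\le p$ and $a\le(32p)^2$. Splitting the interval at $1-1/p$ and using the Cauchy–Schwarz inequality, we get $\int_0^1\sqrt a\le\sqrt{p\log p}+32$. By Lemma 2,
$$\|H(w+h)-H(w)\|_{\rm HS}^2\le Cp\log n\qquad(h\in K_p).\tag{2}$$

*Step 2: halving a ball.* Let $h_0\in K_p$ and $32\sqrt p\le r\le32p$. We claim that $K_p\cap(h_0+r\mathbb B)$ is covered by $\exp(Cp^2r^{-2}\log n)$ balls of radius $r/4$. The same number of balls of radius $r/2$ with centres in $K_p$ then also suffices.

Put $q=(32p/r)^2\in[1,p]$. Multiplication by $q/p$ maps $K_p$ into $K_q$ and turns $r$ into $\rho=32\sqrt q$. So it is enough to cover $S=K_q\cap(h_0+\rho\mathbb B)$, where $h_0\in K_q$, by $e^{Cq\log n}$ balls of radius $\rho/4$.

By Lemma 3, the set $H(w+S)$ contains a $\frac1{128}$-net $\{H_j\}$ of size at most $e^{Cq\log n}$. Let $E_j$ be the span of the eigenvectors of $H_j$ with eigenvalues below $1/2$. By (2), $\dim E_j\le Cq\log n$.

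Take $h\in S$ and put $x=h-h_0$. On the segment $[h_0,h]$ we have $0\le\varphi\le q$. The second difference at its midpoint shows that $\langle Hx,x\rangle\le8q=\rho^2/128$ at some point of $w+[h_0,h]$. Thus $\langle H_jx,x\rangle\le\rho^2/64$ for some $j$, and $\operatorname{dist}(x,E_j)\le\rho/\sqrt{32}<\rho/5$. Taking a $\rho/20$-net in each $E_j\cap\rho\mathbb B$ proves the claim.

*Step 3: chaining.* Iterating Step 2 from the ball $32p\,\mathbb B$ gives nets of $K_p$ with radii $32p\,2^{-j}$ and sizes at most $\exp(C4^j\log n)$. Let $\mathcal N$ be the first of them with radius at most $32\sqrt p$. Then $\log|\mathcal N|\le Cp\log n$. Summing the expected maxima of the increments between successive nets gives
$$\omega(g(\mathcal N))\le C\sum_j p\,2^{-j}\cdot2^j\sqrt{\log n}\le Cp\log^{3/2}n .$$

*Step 4: the last scale.* Apply Lemma 3 around each point of $\mathcal N$. The set $H(w+K_p)$ contains a $\delta$-net $H_1,\dots,H_J$ with $\log J\le Cp\,\delta^{-2}\log n$. Put $\Delta_j=H(w)-H_j$ and
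$$F'=\operatorname{conv}\bigcup_j\Delta_j(32\sqrt p\,\mathbb B).$$
Since $\|\Delta_j\|\le1$, Gaussian concentration and (2) give
$$\omega(F')=32\sqrt p\;\mathbb E\max_j|\Delta_jG|\le C\delta^{-1}p\sqrt{\log n}.$$
For $h\in K_p$ and a nearest point $h_0\in\mathcal N$, the vector
$$g(h)-g(h_0)=\int_0^1\big[(1-t)I-H(w+h_0+u(h-h_0))\big](h-h_0)\,du$$
lies within $64\delta\sqrt p$ of $F'$. Take $F_{w,p}=g(\mathcal N)+F'$, and note that $\delta^{-1}\ge\log n$. ∎

*Proof of Theorem 2.* By continuity, $F_{w,2p}$ also serves at level $p$ for all regular points close enough to $w$, with a larger constant $C$. We may therefore choose the sets to be constant on the cells of a countable Borel partition. For regular $w$ put
$$\|\theta\|_w=\max_{p}\ \sup_{z\in F_{w,p}}\frac{|\langle\theta,z\rangle|}{\delta p},$$
where $p$ runs over the powers of two in $[1,8n]$. Put $\|\theta\|_w=0$ for other $w$. With $q=\log n$, define the norm
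$$\|\theta\|_*=e^{10}\big(\mathbb E\|\theta\|_W^q\big)^{1/q}+|\theta|/\sqrt n .$$
Each term of the maximum is $C/\delta$-Lipschitz and has Gaussian mean at most $C\delta^{-2}\sqrt{\log n}$. Gaussian concentration and Jensen's inequality give
$$\mathbb E\|G\|_*\le C\delta^{-2}\sqrt{\log n}.\tag{3}$$

Fix $\theta$ with $\|\theta\|_*\le1$ and $|\theta|\ge1$. By Markov's inequality, the set $\mathcal G$ of regular $w$ with $\|\theta\|_w\le1$ has probability at least $1-2n^{-10}$. Choose a power of two $p\in[4|\theta|^2,8|\theta|^2]$. Lemma 4 gives
$$|\langle\theta,g_w(h)\rangle|\le C\delta|\theta|^2\qquad(w\in\mathcal G,\ h\in K_{w,p}).\tag{4}$$
Put $b=|\theta|^2/(2(1-t))$, and let $\Lambda_W$ be the logarithmic Laplace transform of $W$.

*The lower bound.* Let $y=\theta/(1-t)$. For every $w$ we have $\varphi_w\le|y|^2/2\le p$ on $[0,y]$. Integrating (4) along this segment gives $\varphi_w(y)\le b+C\delta|\theta|^2$ for $w\in\mathcal G$. The relative entropy of $W+y$ with respect to $W$ equals $\mathbb E\varphi_W(y)$. Therefore
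$$\Lambda_W(\theta)\ge\langle\theta,y\rangle-\mathbb E\varphi_W(y)\ge b-C\delta|\theta|^2.\tag{5}$$

*A pointwise upper bound.* For $w\in\mathcal G$ and $u\in[0,1]$, let $f(u)$ be the maximum of $u\langle\theta,h\rangle-\varphi_w(h)$ over $K_{w,p}$. At a maximiser $h$, the Lagrange condition reads $\nabla\varphi_w(h)=u'\theta$ with $0\le u'\le u$. By (4),
$$(1-t)\langle\theta,h\rangle\le(u+C\delta)|\theta|^2 .$$
The function $f$ is convex, $f(0)=0$, and $\langle\theta,h\rangle$ is a subgradient at $u$. Hence $f(1)\le b+C\delta|\theta|^2$.

For $u=1$ the maximiser satisfies $\varphi_w(h)\le\langle\theta,h\rangle<p$. It is thus an interior point, and by concavity a global maximiser. So
$$\langle\theta,h\rangle\le\varphi_w(h)+b+C\delta|\theta|^2\qquad(w\in\mathcal G,\ h\in\mathbb R^n).\tag{6}$$

*Transport.* Let $0\le u\le1/(1+\delta)$ satisfy $\Lambda_W(u\theta)<\infty$. Let $\nu$ be the law of $W$ reweighted by $e^{u\langle\theta,\cdot\rangle}$, and let $D$ be its relative entropy with respect to the law of $W$. By (F3), there is a coupling with $W+h\sim\nu$ and $\mathbb E\varphi_W(h)\le D$.

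The entropy inequality and the exponential tails of $W$ give $\int|\langle\theta,\cdot\rangle|\,d\nu\le C|\theta|(1+D)$. Since $\nu$ is log-concave, the same bound holds in $L^2(\nu)$, and hence for the $L^2$ norm of $\langle\theta,h\rangle$. Use (6) on $\mathcal G$ and the Cauchy–Schwarz inequality on its complement. As $Cn^{-5}|\theta|\le\delta$, we obtain
$$\mathbb E\langle\theta,h\rangle\le D+b+C\delta|\theta|^2+\delta(1+D).$$
Consequently
$$\Lambda_W(u\theta)=u\,\mathbb E\langle\theta,h\rangle-D\le b+C\delta|\theta|^2.\tag{7}$$
The set where $\Lambda_W$ is finite is open, and $\Lambda_W$ is lower semicontinuous. So (7) extends to $u=1/(1+\delta)$.

*Conclusion.* Put $P=\{\sqrt t\,\theta:\|\theta\|_*\le1/2\}$. For such $\theta$ with $|\theta|\ge1$, apply (5) to $\theta$ and (7) to $(1+\delta)\theta$. Since $\delta=\varepsilon t$,
$$\Lambda_\mu(\sqrt t\,\theta)=\Lambda_W(\theta)-\tfrac12|\theta|^2=\big(\tfrac12+O(\varepsilon)\big)\,t|\theta|^2 .$$
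For $|\theta|<1$ this follows from (1). Finally, (3) gives $\omega(P^\circ)\le Ct^{-1/2}\delta^{-2}\sqrt{\log n}\le C\varepsilon^{-7}\log^3n$. ∎

## 4. Stochastic Separation for Unknown Distributions

From now on
$$L=\log(M/n),\qquad s=\sqrt{2nL},$$
so the two exponents in Theorem 1 are $2\sqrt2\,s$ and $2s$. The letters $t$ and $\delta$ are free again.

Both exponents come from one picture. The training set reveals tails down to probability about $e^{-L}$, where a Gaussian tail has logarithmic slope $\sqrt{2L}$. Beyond that level the tail may continue with the same slope. A displacement $t\sqrt n$ in such a direction has probability about $e^{-ts}$. If $X$ has this displacement, then $Y$ causes a false alarm at displacement $(t+1/t)\sqrt n$. The minimum of $2t+1/t$ is $2\sqrt2$, and the minimum of $t+1/t$ is $2$. We now prove that this is the worst case.

### 4.1. The Projected Fisher Discriminant

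Let $\mu_M$ be the empirical distribution, and let $C_0$ be the constant in (F4). Fix a sequence of log-concave distributions that is dense among all of them in total variation.

**Algorithm 1.**

1. Take the first $\hat\mu$ in the sequence such that $|\sqrt{\hat\mu(S)}-\sqrt{\mu_M(S)}|\le2C_0\sqrt{Le^{-L}}$ for all half-spaces $S$. If there is none, take the first member. Pass to coordinates in which $\hat\mu$ is whitened.
2. Apply Theorem 2 to $\hat\mu$ with $\varepsilon=1/\log\log n$, obtaining a body $P_0$. Put $P=\varepsilon P_0$ and $Q=\frac n{5s}P$.
3. Given $x\neq0$, let $\theta(x)$ be the point of $Q$ nearest to $x$. Output $\mathcal H(x)=\{y:\langle\theta(x),y-x\rangle\ge0\}$.

Without the projection onto $Q$, this would be Fisher's discriminant.

By (F4), with probability at least $1-e^{-n}$,
$$\big|\sqrt{\mu(S)}-\sqrt{\hat\mu(S)}\big|\le3C_0\sqrt{Le^{-L}}\quad\text{for all half-spaces }S.\tag{8}$$
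Fix a training set with this property. The one-dimensional marginals of $\mu$ and $\hat\mu$ are log-concave and uniformly close. Weak convergence of log-concave laws implies convergence of moments. So $\mu$ has mean $o(1)$ and covariance $I+o(1)$, in Euclidean and operator norm respectively.

**Lemma 5.** *Fix $\delta\in(0,1)$. For large $n$, every $u\in P$ with $|u|\le(1-\delta)\sqrt{2L}$ satisfies $\Lambda_\mu(u)\le3L$.*

*Proof.* Suppose there is a sequence of counterexamples. Pass to a subsequence along which $|u|^2/(2L)\to\kappa\in[0,1)$. By Theorem 2, $\Lambda_{\hat\mu}(au)/L\to\kappa a^2$ for every real $a$. The tail $T(z)=\mu\{\langle u,\cdot\rangle\ge z\}$ is a log-concave function.

If $\kappa>0$, choose $2\kappa<b_1<b_2<2\sqrt\kappa$. By the Gärtner–Ellis theorem, the tails of $\hat\mu$ at $b_iL$ equal $\exp(-(b_i^2/(4\kappa)+o(1))L)$. Since $b_i^2/(4\kappa)<1$, (8) gives the same formula for $T(b_iL)$. The slope of $-\log T$ between these two points tends to $(b_1+b_2)/(4\kappa)>1$.

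If $\kappa=0$, take $b_1=0$ and $b_2=1/2$. Grünbaum's inequality and Chernoff's bound for $\hat\mu$, together with (8), give $T(0)\ge1/4$ and $T(L/2)\le CLe^{-L}$. The slope is at least $2-o(1)$.

In both cases, log-concavity forces $T$ to decay beyond $b_2L$ at a fixed exponential rate greater than $1$. Thus $\Lambda_\mu(u)\le b_2L+O(1)<3L$, a contradiction. ∎

Write $[\theta]=\max\{|\theta|/\sqrt n,\,1/5\}$. For $\theta\in Q$, Lemma 5 applies to $u=(1-\delta)s\theta/(n[\theta])$. Let $\bar y_A$ be the $\mu$-barycentre of a set $A$. Jensen's inequality gives $\mu(A)e^{\langle u,\bar y_A\rangle}\le e^{\Lambda_\mu(u)}$, and so
$$\log\frac1{\mu(A)}\ge(1-\delta)\,s\,\frac{\langle\theta,\bar y_A\rangle}{n[\theta]}-3L\qquad(\theta\in Q).\tag{9}$$

**Proposition 1.** *Fix a small $\delta>0$. For large $n$ there are $e^{o(s)}$ pairs of sets $(A_j,B_j)$ such that*
$$\mu(B_j)\le e^{-(2-C\delta)s},\qquad\mu(A_j)\mu(B_j)\le e^{-(2\sqrt2-C\delta)s},$$
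*and*
$$(\mu\times\mu)\Big\{(x,y):y\in\mathcal H(x),\ (x,y)\notin\bigcup_jA_j\times B_j\Big\}\le e^{-4.5s}.$$

*Proof.* Write $\theta=\theta(x)$ and $z=x-\theta$. Since $\theta$ is the projection of $x$ onto $Q$,
$$\langle\theta,z\rangle=\max_{\theta'\in Q}\langle\theta',z\rangle\ge0.$$
If $\langle\theta,x\rangle>5n[\theta]$, then (9) gives $\mu(\mathcal H(x))\le e^{-(5-6\delta)s}$, and we discard $x$. For every remaining $x$ we have $|\theta|^2+\langle\theta,z\rangle\le5n[\theta]$. Hence
$$|\theta|\le5\sqrt n,\qquad z\in25nQ^\circ=125sP^\circ .$$

*Two nets.* Let $\mathcal K$ be the set of barycentres of all sets of $\mu$-measure at least $e^{-5s}$. Let $P_1$ be the body given by Theorem 2 for the whitened version of $\mu$, with $\varepsilon=1/4$. In the coordinates of that version, Jensen's inequality gives $\langle u,y\rangle\le6s$ for $y\in\mathcal K$ and $u\in P_1\cap\sqrt s\,\mathbb B$. Thus $\mathcal K\subset6sP_1^\circ+6\sqrt s\,\mathbb B$.

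Since $s=o(n)$, Sudakov's inequality shows that both $\mathcal K$ and $125sP^\circ$ have $\delta\sqrt n$-nets of size at most
$$\exp\big(C\delta^{-2}\varepsilon^{-16}L\log^6n\big)=e^{o(s)},$$
where $\varepsilon=1/\log\log n$. Here we use $L\le n/\log^{13}n$.

*The rectangles.* For a point $y_0$ of the first net and a point $z_0$ of the second, let $A$ be the set of remaining $x$ such that
$$|z(x)-z_0|\le\delta\sqrt n,\qquad\langle\theta(x),y_0-x\rangle\ge-5\delta n .$$
Call $A$ *small* if $\mu(A)<e^{-5s}$. If $A$ is not small, let $\mathbb E_A$ be the expectation for $X\sim\mu$ conditioned on $A$, and put
$$m=\mathbb E_A\theta(X),\qquad B=\{y:\langle m,y-y_0\rangle\ge-5\delta n\}.$$
These are the pairs $(A_j,B_j)$. Because $Q$ is convex, $m\in Q$. Also $|m|\le5\sqrt n$.

On $A$ we have $|\theta-m|\ge|X-z_0-m|-\delta\sqrt n$. Lemma 6 of Appendix B applies to the centre $z_0+m$, whose norm is $o(n^2)$. Since $s=o(n/\log n)$, it yields $\mathbb E_A|\theta-m|^2\ge(1-C\delta)n$. Therefore
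$$\langle m,y_0\rangle\ge\mathbb E_A\langle\theta,X\rangle-5\delta n\ge\mathbb E_A|\theta|^2-5\delta n\ge|m|^2+(1-C\delta)n .$$
Furthermore,
$$\langle m,\bar y_A\rangle=|m|^2+\mathbb E_A\langle\theta,z\rangle-\mathbb E_A\langle\theta-m,z-z_0\rangle\ge|m|^2-C\delta n .$$
Put $t=|m|/\sqrt n$. Applying (9) with the vector $m$ to $A$ and to $B$ gives
$$\frac1s\log\frac1{\mu(A)}\ge\frac{t^2}{\max\{t,1/5\}}-C\delta,\qquad\frac1s\log\frac1{\mu(B)}\ge\frac{t^2+1}{\max\{t,1/5\}}-C\delta .$$
For $t\ge1/5$, use $t+1/t\ge2$ and $2t+1/t\ge2\sqrt2$. For $t<1/5$, the second bound is already at least $5-C\delta$. This proves the two measure estimates.

*The covering property.* The small sets have total measure at most $e^{-(5-o(1))s}$. Let $x$ be a remaining point outside all of them. The set
$$S(x)=\mathcal H(x)\setminus\bigcup_{j:\,x\in A_j}B_j$$
is convex. Suppose that $\mu(S(x))\ge e^{-5s}$. Its barycentre $y$ then lies in $S(x)\cap\mathcal K$.

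Choose net points $y_0$ and $z_0$ within $\delta\sqrt n$ of $y$ and $z(x)$. The corresponding set $A$ contains $x$, so it is not small. The corresponding set $B$ contains $y$, which contradicts $y\in S(x)$. Hence $\mu(S(x))<e^{-5s}$, and the proposition follows. ∎

*Proof of Theorem 1: achievability.* By Proposition 1, the risk of Algorithm 1 is at most
$$e^{-n}+e^{-4.5s}+e^{-(2\sqrt2-C\delta-o(1))s}.$$
If separation of $N$ fresh points fails, then either one of them lies in some $B_j$, or an ordered pair of them lies in the exceptional set. So the probability of failure is at most
$$e^{-n}+Ne^{-(2-C\delta-o(1))s}+N^2e^{-4.5s}.$$
Since $\delta$ is arbitrarily small, the upper bound on $R(n,M)$ and part 1 follow. ∎

### 4.2. A Hidden Direction

In this subsection we assume only that $M\ge n^5$ and $L=o(n)$. Put $\lambda=\sqrt{2L}$, so that $s=\lambda\sqrt n$. Let $\xi_0$ have density proportional to $e^{-\psi}$, where
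$$\psi(z)=\tfrac12z^2-\tfrac12(|z|-\lambda)_+^2 .$$
The function $\psi$ is convex, and it is linear beyond $\pm\lambda$. The variance of $\xi_0$ is $\sigma^2=1+O(\lambda e^{-L})$. Put $\xi=\xi_0/\sigma$.

For a unit vector $v$, let $\mu_v$ be the law of $\xi v+G^\perp$, where $G^\perp$ is an independent standard Gaussian vector in $v^\perp$. This is a rotated product distribution, and it is whitened and log-concave. For each fixed $t>0$,
$$\mathbf P\big(t\sqrt n\le\xi\le t\sqrt n+1\big)=e^{-(t+o(1))s}.\tag{10}$$

**Proposition 2.** *Fix $t\in(0,1]$ and $\eta>0$. Let $v$ be uniform on the unit sphere. Given $v$, draw the training set from $\mu_v$, and independently draw $X$ from $\mu_v$ conditioned on $t\sqrt n\le\langle X,v\rangle\le t\sqrt n+1$. For every corrector, with probability $1-o(1)$,*
$$\mu_v(\mathcal H(X))\ge e^{-(t+1/t+\eta)s}.$$

*Proof.* We have $M\,\mathbf P(|\xi|>2\lambda)\le CMe^{-3L}=o(1)$. So we may condition every training point on $|\xi|\le2\lambda$. Its density with respect to the standard Gaussian is then $f(\langle v,\cdot\rangle)$, where
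$$f(z)=\big(1+O(\lambda^3e^{-L})\big)\,e^{(|z|-\lambda)_+^2/2}\,\mathbf 1_{|z|\le2\lambda}.$$
For $0\le y\le\lambda$ we have $y^2-(\lambda+y)^2/2\le-L-\lambda y/2$. Hence, in the Gaussian $L^q$ norms,
$$\|f-1\|_q^q\le Ce^{-L}/\lambda\qquad(3/2\le q\le2).$$

Let $\chi(r)=\mathbb E[f(g)f(g')]-1$, where $g,g'$ are standard Gaussian variables with correlation $r$. Hypercontractivity gives $|\chi(r)|\le\|f-1\|_q^2$ for $q\ge1+|r|$. Take $q=2$ and $q=14/9$, and use $M=ne^L$ and $L\ge4\log n$. We get
$$M|\chi(r)|\le Cn/\lambda\ \text{ for all }r,\qquad M|\chi(r)|\le Cn^{-1/7}\ \text{ for }|r|\le5/9.\tag{11}$$

Condition on $X$, on $\langle X,v\rangle$, and on the internal randomness of the corrector. With probability $1-o(1)$ we have $|X|^2=(1+t^2+o(1))n$, so that $\rho=\langle X,v\rangle^2/|X|^2\le0.51$. Then
$$v=\sqrt\rho\,X/|X|+\sqrt{1-\rho}\,w,$$
where $w$ is uniform on the unit sphere of $X^\perp$.

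Let $\theta$ be the inner unit normal of $\mathcal H(X)$, and let $\ell_w=\prod_jf(\langle v,X_j\rangle)$. Write $\mathbb E_0$ for expectation over a standard Gaussian training set. Let $(w',v')$ be an independent copy of $(w,v)$ under the conditioning. Then
$$\big(\mathbb E\langle\theta,w\rangle^2\big)^2\le\mathbb E_0\big\|\mathbb E_w[\ell_w\,ww^{\mathsf T}]\big\|_{\rm HS}^2=\mathbb E\big[(1+\chi(\langle v,v'\rangle))^M\langle w,w'\rangle^2\big].$$
We have $|\langle v,v'\rangle|\le5/9$ unless $|\langle w,w'\rangle|>0.04$, an event of probability at most $e^{-cn}$. By (11), the right-hand side is at most $2/n+e^{Cn/\lambda-cn}\le3/n$. Since $\sqrt{s/n}=\sqrt\lambda\,n^{-1/4}$ and $\lambda\to\infty$, with probability $1-o(1)$,
$$|\langle\theta,w\rangle|=o\big(\sqrt{s/n}\big).\tag{12}$$

Put $d=\langle\theta,X\rangle$, so that $\mathcal H(X)\supset\{y:\langle\theta,y\rangle\ge d\}$.

Suppose first that $d\le\sqrt s$. The measure $\mu_v$ dominates one half of a centred Gaussian distribution with covariance $I+o(1)$. So $\mu_v(\mathcal H(X))\ge e^{-s}$, which is enough.

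Suppose now that $d>\sqrt s$. By (12),
$$\langle\theta,v\rangle=\frac{(1+o(1))\,d}{(t+1/t)\sqrt n}.$$
A point $\xi v+G^\perp$ therefore lies in $\mathcal H(X)$ whenever $\xi\ge(t+1/t+\eta/2)\sqrt n$ and $\langle\theta,G^\perp\rangle\ge0$. Apply (10). ∎

*Proof of Theorem 1: impossibility.* Take $t=1/\sqrt2$. By (10) and Proposition 2, the risk averaged over $v$ is at least $e^{-(2\sqrt2+\eta+o(1))s}$. Since $\eta$ is arbitrary, this gives the lower bound on $R(n,M)$.

For part 2, take $t=1$ and $N\ge e^{(2+2\eta)s}$. With probability $1-o(1)$, the first half of the fresh points contains a point with $\sqrt n\le\langle X,v\rangle\le\sqrt n+1$. The first such point has the law considered in Proposition 2. Its half-space thus has measure at least $e^{-(2+\eta)s}$ with probability $1-o(1)$. In that case it contains a point of the second half with probability $1-o(1)$. This holds on average over $v$, and hence for some $v$. ∎

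**Remark 1.** For a rule that uses no examples, $\mathbb E\langle\theta,w\rangle^2\le1/(n-1)$, so (12) is immediate. The proof then works for $\lambda$ tending to infinity arbitrarily slowly. Consequently, every such rule has risk at least $e^{-C\sqrt n}$ under some whitened log-concave distribution. Up to the constant in the exponent, Fisher's discriminant is the best distribution-agnostic formula.

### 4.3. A Corrector by Linear Programming

**Algorithm 2.** Given $x$, maximise $\langle\theta,x\rangle-b$ over $(\theta,b)\in\mathbb R^{n+1}$ subject to
$$\sum_{j=1}^M\big(|\langle\theta,X_j\rangle-b|-1\big)_+\le n .$$
Output $\mathcal H(x)=\{y:\langle\theta,y-x\rangle\ge0\}$. If $\theta=0$, output any half-space containing $x$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for large $n$ and $n^2\le M\le e^{c_0n}$, Algorithm 2 has risk at most $e^{-c\sqrt{nL}}$ under every log-concave distribution.*

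*Proof.* The programme is affinely invariant, so let $\mu$ be whitened. Let $U(x)$ be its optimal value.

Suppose that the event in (F4) holds. For a feasible $(\theta,b)$, each of the half-spaces $\{\pm(\langle\theta,\cdot\rangle-b)\ge2\}$ contains at most $n$ training points. So each has measure at most $\frac12e^{-L/2}$. The log-concave tail $T(u)=\mu\{\langle\theta,\cdot\rangle-b\ge u\}$ thus satisfies $T(2)/T(-2)\le e^{-L/2}$. Hence
$$\mu(\mathcal H(x))\le e^{-LU(x)/8}\qquad\text{whenever }U(x)\ge2.\tag{13}$$

Put $p=\log M\le2L$. By (F5), $X\notin c\sqrt{n/p}\,Z_p$ with probability at least $1-e^{-n}$. In that case there is a vector $\theta$, independent of the training set, such that
$$\|\langle\theta,\cdot\rangle\|_{L^p(\mu)}=1/C_1,\qquad\langle\theta,X\rangle\ge c\sqrt{n/p}/C_1 .$$
If $C_1$ is a large absolute constant, Borell's lemma gives $\mu\{|\langle\theta,\cdot\rangle|\ge u\}\le e^{-2pu}$ for $u\ge1$. Therefore $\mathbb E\exp\big((|\langle\theta,X_j\rangle|-1)_+\big)\le1+1/M$. By Markov's inequality, $(\theta,0)$ is feasible with probability at least $1-e^{1-n}$.

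So $U(X)\ge c\sqrt{n/L}$ outside an event of probability $4e^{-n}$. This lower bound is at least $2$ when $c_0$ is small, and (13) completes the proof. ∎

**Corollary 1.** *For large $n$ and all $M\ge n^2$,*
$$c\min\{n,\sqrt{n\log M}\}\le\log\frac1{R(n,M)}\le C\min\{n,\sqrt{n\log M}\}.$$

*Proof.* The left inequality follows from Theorem 3, after discarding any examples beyond $e^{c_0n}$.

For the standard Gaussian distribution, every half-space containing $X$ has measure at least the normal tail at $|X|$. Thus $\log(1/R)\le n$. If the right inequality failed for every $C$, the ratio of $\log(1/R)$ to the minimum would tend to infinity along a sequence. Along that sequence $\log M=o(n)$. This contradicts the lower bound of Section 4.2, applied with $\max\{M,n^5\}$ examples. ∎

## 5. Conclusions

For an unknown log-concave distribution, the logarithmic capacity of one-shot correction is, up to constants, the geometric mean of the dimension and the logarithm of the training set size, until it saturates at order $n$. Theorem 1 gives the exact constants for both the risk and the capacity. Theorem 3 attains the right order in time polynomial in $n$ and $M$. The exponential separability proved in [4] cannot be learned from subexponentially many examples.

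Theorem 2 explains why the constants are universal. In every whitened log-concave distribution, the departures of $\Lambda_\mu$ from the Gaussian form can be removed by convex constraints of small Gaussian width. A corrector can impose those constraints that the data reveal. What remains is no worse than a single hidden exponential tail.

## 6. Discussion

The results have three limits. Algorithm 1 is not known to be computationally efficient, and the efficient Algorithm 2 is proved optimal only up to a constant in the exponent. For $n^2\le M<n^5$ and for $M>\exp(n/\log^{13}n)$, only the order of the exponent is determined. Finally, risk and capacity are both governed by rare points. Our lower bounds do not exclude much smaller false alarm probabilities for most individual errors.

For the granular data of [1], the lower bounds apply to every model that permits an arbitrary log-concave cluster. The upper bounds apply within each such cluster, once examples from it have been identified. The exact capacity for unlabelled mixtures, and for correcting several errors with one half-space, remains open.

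## Appendix A. Known Inequalities

**(F1)** If $X$ is whitened and log-concave and $A$ is symmetric, then $\operatorname{Var}\langle AX,X\rangle\le C\|A\|_{\rm HS}^2$ [13]. This also follows from the Kannan–Lovász–Simonovits theorem [14]. The earlier bound [15], with $C\log n$ in place of $C$, would suffice here at the cost of larger powers of $\log n$.

**(F2)** Let $Y$ be log-concave, let $B_u$ be an independent Brownian motion, and put $A_u=\operatorname{Cov}(Y\mid uY+B_u)$. Then [10]
$$dA_u=\sum_iT_i\,d\tilde B_u^i-A_u^2\,du .$$
Here $\tilde B$ is a Brownian motion, and the $T_i$ are the slices of the conditional third central moment tensor. If $\|\sum_iT_i^2\|\le v$, the martingale part reaches norm $\beta$ by time $\tau$ with probability at most $2ne^{-\beta^2/(2v\tau)}$. This last bound is the usual consequence of Itô's formula for the trace of the matrix exponential.

**(F3)** Let $\pi=e^{-V}dx$ be a probability measure with $V$ smooth and convex, and let $D(\nu\|\pi)<\infty$. There is a coupling of $W\sim\pi$ and $W'\sim\nu$ such that [16, Proposition 1.1]
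$$\mathbb E\big[V(W')-V(W)-\langle\nabla V(W),W'-W\rangle\big]\le D(\nu\|\pi).$$

**(F4)** Let $L=\log(M/n)\ge1$. With probability at least $1-e^{-n}$, all half-spaces $S$ satisfy $|\sqrt{\mu(S)}-\sqrt{\mu_M(S)}|\le C_0\sqrt{Le^{-L}}$. This is the relative Vapnik–Chervonenkis inequality [17, Theorem 5.1].

**(F5)** A whitened log-concave density is bounded by $C^n$ [6]. For $1\le p\le n$, the body $Z_p$ with support function $\theta\mapsto\|\langle\theta,\cdot\rangle\|_{L^p(\mu)}$ has volume at most $(Cp/n)^{n/2}$ [18].

We also use textbook facts on log-concave measures [19] and Gaussian processes [20]. Among them is Sudakov's inequality: a set $F$ is covered by $\exp(C\omega(F)^2/r^2)$ balls of radius $r$.

## Appendix B. Balls of Radius Just Below $\sqrt n$

**Lemma 6.** *Let $X\sim\mu$ be whitened and log-concave, $|z|\le n^2$ and $0<\delta<1$. Then*
$$\mathbf P\big(|X-z|^2\le(1-\delta)n\big)\le\exp(-c\delta^3n/\log n).$$

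*Proof.* Put $q(x)=|x-z|^2/2$, $f(u)=-\log\mathbb Ee^{-uq(X)}$ and $\tau=c\delta^2/\log n$. By Chernoff's bound, it suffices to show that $f(\tau)\ge(1-\delta/2)\tau n/2$. We may assume that $f(\tau)\le\tau n/2$.

Let $\Sigma_u$ be the covariance of the log-concave distribution proportional to $e^{-uq}\mu$. Let $v(u)=-f''(u)$ be the variance of $q$ under it. Since $f'\ge0$ and $f'(0)\le n^4$,
$$\int_0^\tau(u+\tau n^{-4})\,v(u)\,du\le f(\tau)+\tau\le\tau n .$$
By the Cauchy–Schwarz inequality, $\int_0^\tau\sqrt v\le C\sqrt{\tau n\log n}$.

The derivative of $-\log\det\Sigma_u$ is the covariance of $q$ with the squared norm of the whitened vector. By (F1), its absolute value is at most $C\sqrt{n\,v(u)}$. Hence $|\log\det\Sigma_u|\le Cn\sqrt{\tau\log n}\le\delta n/2$ on $[0,\tau]$. It follows that
$$f'(u)\ge\tfrac12\operatorname{tr}\Sigma_u\ge\tfrac n2(\det\Sigma_u)^{1/n}\ge(1-\delta/2)\tfrac n2 .$$
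Integrate over $[0,\tau]$. ∎
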